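# Sparse Multi-Scale Gaussian Mixtures at the Oracle Rate in Polylogarithmic Time per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dictionary of Gaussians at many widths can describe broad and sharp features at once, but it is very large and highly coherent. We show that in any fixed dimension one can nevertheless compete with the best mixture of $k$ spherical Gaussians, with unknown weights, centers and widths, at polylogarithmic cost per sample.

An online estimator has log-loss regret $\tilde O(k)$ on every bounded sequence, for all $k$ simultaneously. A batch estimator runs in time $\tilde O(N)$ on $N$ samples and returns a mixture of $\tilde O(k)$ Gaussians. Its log-likelihood is at least that of the best $k$-component mixture, up to $1/N$, and its excess Kullback–Leibler (KL) risk is $\tilde O(k/N)$ with high probability. The model may be misspecified. No separation, bounded density ratio or eigenvalue condition is needed.

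The proofs rest on a lower bound for the likelihood that is tight for sparse Gaussian mixtures and splits into nonnegative local gains. Selecting components then reduces to thresholding.

## I. Introduction

We consider the estimation of a distribution on $\mathbb R^d$, with $d$ fixed, by a mixture of spherical Gaussians whose number, locations and widths are unknown. The loss is cross-entropy, or equivalently KL divergence.

Ahmadypour, Javidi and Koushanfar [1] approach this task by running stochastic mirror descent over $M$ Gaussians placed on grids of several widths. They aim at very large $M$. Their experiments suggest that such an estimator can choose its resolution locally and discard unnecessary components, but their analysis does not address either property. Each update evaluates all $M$ components. Their bounds also depend on the largest ratio between two components, which is $\exp(\Omega(\sigma_{\min}^{-2}))$ on a fixed box when the smallest width is $\sigma_{\min}$. One would like a risk of about $k/N$ whenever $k$ Gaussians fit well, an output of about $k$ components, and a cost nearly independent of $M$.

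Earlier methods achieve parts of this goal. Progressive mixtures over a net [2] attain the statistical rate, in time exponential in $k$. For arbitrary dictionaries and dense weights the optimal rate is $M/N$ [3]. The sparse oracle inequalities for maximum likelihood in [4] require bounded densities and a compatibility constant. That constant degenerates here, because a wide Gaussian is almost exactly a mixture of narrow ones.

On the algorithmic side, piecewise polynomials learn univariate mixtures in nearly linear time [5], but the output is not a mixture. The proper learners of [6], [7] take time exponential in $k$, and [8] returns $O(k/\eta^3)$ components at accuracy $\eta$. Recent high-dimensional results assume a common covariance, and either fix $k$ [9] or are improper [10]. The closest work is that of Liu, Li and Moitra [11]. For $d=1$, they find $\tilde O(k)$ Gaussians with total variation error $\tilde O(\eta)$, using $\mathrm{poly}(k/\eta)$ samples and time.

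We obtain $\tilde O(k)$ components in every fixed dimension, with nearly optimal sample size and nearly linear time. The guarantee is a KL oracle inequality with leading constant one. We also obtain polylogarithmic regret per component, with polylogarithmic update time, against arbitrary sequences. To our knowledge these guarantees are new, even for $d=1$, among estimators that output Gaussian mixtures. Unlike [11], our bounds depend polylogarithmically on $1/\sigma_{\min}$, and we do not treat contamination in total variation.

The method uses a partition of unity whose elements are nearly Gaussian and can be refined exactly. We solve one small convex problem per element and glue the solutions together. By Jensen's inequality, the glued mixture is at least as good as the sum of the local scores. Refinement never decreases this sum, and the gains from different refinements add exactly.

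Several ingredients are borrowed. Localization by Gaussian multipliers appears in [11]. The local score is the local likelihood of [12]. Thresholding and multiscale likelihoods come from [13], [14]. The noising chain and its variational bound resemble those of diffusion models [15], and the online recursion adapts context-tree weighting [16] to overlapping cells.

**Notations.** We write $\varphi_s$ for the density of $\mathcal N(0,s^2I_d)$, $\Delta_k$ for the probability simplex, and $|Q|$ for the number of components of a mixture $Q$. Constants, including those in $O(\cdot)$, depend only on $d$ unless stated otherwise. The notation $\tilde O$ hides powers of $\log(2N/\sigma_{\min})$. Running times count real arithmetic operations, with rounding and elementary functions at unit cost.

## II. Problem Statement

Let $\mathcal G_k$ be the set of mixtures
$$Q=\sum_{i=1}^k\alpha_i\,\varphi_{\sigma_i}(\cdot-\mu_i),\qquad \alpha\in\Delta_k,\quad \mu_i\in\mathbb R^d.$$
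Given observations $\zeta_1,\dots,\zeta_N$ from an unknown distribution $P^*$, we wish to compete with the value of the nonconvex problem
$$\textbf{(P1)}\qquad \inf_{Q\in\mathcal G_k}F(Q),\qquad F(Q)=\mathbb E_{P^*}[-\log Q(\zeta)].$$
Differences of $F$ equal differences of $\mathrm{KL}(P^*\|\cdot)$ whenever the latter are finite. Throughout, $1\le k\le N$.

**Assumption II.1.** The widths in $\mathcal G_k$ satisfy $\sigma_i\ge\sigma_{\min}$ for a known $\sigma_{\min}\in(0,1]$.

Without such a floor the likelihood is unbounded.

**Assumption II.2.** With $B=[-1,1]^d$, we have $\mathbb E_{P^*}[(1+\|\zeta\|_2^2)\mathbf 1\{\zeta\notin B\}]\le1/N$.

This assumption fixes the unit of length. A Gaussian mixture with bounded means and widths satisfies it after rescaling by $O(\sqrt{\log N})$.

**Lattices.** Let $n=\max\{N,\lceil1/\sigma_{\min}\rceil,n_0\}$, where $n_0$ is a sufficiently large constant. Put
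$$L=\log n,\qquad R=\big\lceil2\sqrt{(d+14)L}\,\big\rceil,\qquad \delta=n^{-6},\qquad \varepsilon=n^{-d-13}.$$
Let $s_j=2^{-j}$ and $h_j=s_j/R$ for $0\le j\le J$. Here $J=O(L)$ is the least integer with $100dR^2s_J\le\sigma_{\min}$.

A *node* of level $j$ is a pair $v=(j,z_v)$ with $z_v\in h_j\mathbb Z^d$. Its Gaussian and its *window* are
$$g_v=h_j^d\,\varphi_{s_j}(\cdot-z_v),\qquad I_v=z_v+[-2Rs_j,2Rs_j]^d.$$
Let $U_v$ be the set of level-$j$ nodes whose windows meet $I_v$. Let $V$ be the set of nodes whose windows meet $B$, and let $V_0$ be its level-$0$ part. Then $\log|V|=O(L)$.

Our estimators mix $\varphi_1$ and the products $g_vg_u$ with $u\in U_v$. Each product is a multiple of a Gaussian of width $s_j/\sqrt2$ centered on the grid $\frac12h_j\mathbb Z^d$. This is a multi-scale dictionary of the kind used in [1], with smallest width $\Omega(\sigma_{\min}/L)$.

**Partition of unity.** For $y\in\mathbb R^d$, let $\Pi_j(\cdot\mid y)$ be the probability distribution on $h_j\mathbb Z^d$ proportional to
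$$\varphi_{b_j}(z-y)\,\mathbf 1\{\|z-y\|_\infty\le Rs_j\},$$
where $b_J=s_J$ and $b_j=\sqrt3\,s_j/2$ for $j<J$. For $v$ of level $j$ and $v'$ of level $j+1$, set $p_{vv'}=\Pi_j(z_v\mid z_{v'})$. If $p_{vv'}>0$, we call $v$ a *parent* of $v'$, and $v'$ a *child* of $v$. Define
$$\psi_v(x)=\Pi_J(z_v\mid x)\ \text{ at level }J,\qquad \psi_v=\sum_{v'}p_{vv'}\psi_{v'}\ \text{ at levels }j<J.\tag{1}$$
Thus $\psi_v(x)$ is the probability that a noising chain started at $x$ visits $v$.

The number $D=(8R^2+1)^d=O(L^d)$ bounds $|U_v|$, $|V_0|$, the number of children of a node, and the number of windows of one level containing a given point. For $w\in\mathbb R^{U_v}$ write
$$q_w=\sum_{u\in U_v}w_u\psi_u,\qquad \bar q_w=\sum_{u\in U_v}w_ug_u.$$

**Lemma II.3.** The following hold, where $v$ has level $j$.

(a) $\sum_vp_{vv'}=1$ and $\sum_{v'}p_{vv'}\le2^{d+1}$. The functions $\psi_v$ of each level sum to one.

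(b) $\psi_v$ vanishes outside $I_v$, and $I_{v'}\subset I_v$ for every child $v'$.

(c) $\sum_{v\text{ of level }j}|\psi_v-g_v|\le\varepsilon$ everywhere, and $\int\psi_v=h_j^d(1+O(1/n))$.

(d) For $w\in[0,n^d]^{U_v}$,
$$\|q_w-\bar q_w\|_\infty\le n^{-13},\qquad \|\psi_vq_w-g_v\bar q_w\|_\infty\le n^{-12},\qquad \|\psi_vq_w-g_v\bar q_w\|_1\le n^{-12}h_j^d.$$

All proofs are in the Appendix.

## III. Multi-Scale Estimators

### A. The online estimator

Each node has a local mixture model
$$G_{v,w}=\varphi_{s_j}(\cdot-z_v)\,\bar q_w,\qquad w\in\mathcal W_v=\Big\{w\in[\tfrac12,2]^{U_v}:\int G_{v,w}=1\Big\}.$$
Any two densities in this model have ratio at most $4$, so localization supplies the kind of bounded ratio that [1] assumes globally. We learn $w$ by Online Newton Step [17], a mirror descent method with an adaptive quadratic distance-generating function.

Add a root $\varnothing$ with children $V_0$. Set $p_{\varnothing v}=1$ and $\psi_\varnothing=\sum_{v\in V_0}\psi_v$. This function equals $1$ on $B$, is at most $1$ everywhere, and vanishes outside $[-5R,5R]^d$.

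Each node mixes its local model with the predictions of its children:
$$H_v=a_vG_{v,w_v}+(1-a_v)\sum_{v'}\pi_{vv'}H_{v'},\qquad \pi_{vv'}=\frac{1+c_{vv'}}{\sum_{v''}(1+c_{vv''})}.$$
The sums run over the children of $v$. We fix $a_v=1$ at level $J$ and $a_\varnothing=0$, and omit the updates of unused quantities at these nodes.

> **Algorithm 1: Online Multi-Scale Estimator**
>
> **Inputs:** $N$, $\sigma_{\min}$, and a stream $\zeta_1,\dots,\zeta_N\in B$.
>
> **Output:** Gaussian mixtures $\hat Q_1,\dots,\hat Q_N$.
>
> Initially $c_{vv'}=0$, the free weights $a_v$ equal $1/2$, and $w_v$ is the constant vector in $\mathcal W_v$. A node is stored only after it is first updated.
>
> **For** $t=1,\dots,N$:
>
> 1. Predict $\hat Q_t=H_\varnothing$ and observe $\zeta_t$.
> 2. Compute $\psi_v^t=\psi_v(\zeta_t)$ by (1). Call $v$ *active* if $\psi_v^t>0$.
> 3. For active nodes, from level $J$ to the root, compute
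> $$x_v^t=G_{v,w_v}(\zeta_t),\qquad y_v^t=\sum_{v'\text{ active}}\pi_{vv'}\eta_{v'}^t,\qquad \eta_v^t=a_vx_v^t+(1-a_v)y_v^t.$$
> 4. At every active node, add $p_{vv'}\psi_{v'}^t$ to each $c_{vv'}$, and multiply the odds $a_v/(1-a_v)$ by $(x_v^t/y_v^t)^{\psi_v^t}$. Then take one Online Newton Step on $\mathcal W_v$ with loss $-\psi_v^t\log G_{v,w}(\zeta_t)$.

Step 3 drops only nonnegative terms, so $0<\eta_\varnothing^t\le\hat Q_t(\zeta_t)$. The mixture $\hat Q_t$ is stored implicitly, and one samples from it by descending from the root.

### B. The pruned estimator

Let $\mathcal Q_v$ consist of the restrictions to $I_v$ of the functions $q_w$ with $w\in[\delta,n^d]^{U_v}$. For a measure $\nu$ on $B$ of mass at most one, define the local score, its maximum, and the *gain*:
$$S_v(q)=\int\psi_v\log q\,d\nu-\int\psi_vq\,dx,\qquad \ell_v=\max_{q\in\mathcal Q_v}S_v(q),\qquad \Gamma_v=\sum_{v'}p_{vv'}\ell_{v'}-\ell_v.$$
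Gains are defined at levels below $J$.

A set $T\subset V$ of nodes of level below $J$ is *closed* if it contains all parents of its members. Its *frontier weights* are
$$\rho_v=\mathbf 1\{v\in V_0\}+\sum_{u\in T}p_{uv}-\mathbf 1\{v\in T\}.$$
By Lemma II.3(a), they are nonnegative and vanish on $T$. The root $\varnothing$ plays no role in these definitions. Given vectors $w_v\in[\delta,n^d]^{U_v}$, the *glued mixture* is
$$\hat Q=\frac{\tilde Q}{\int\tilde Q},\qquad \tilde Q=\delta\varphi_1+\sum_v\rho_v\,g_v\,\bar q_{w_v}.\tag{2}$$
Finally, put $K=k(J+1)(300dR^4)^d=O(kL^{2d+1})$.

> **Algorithm 2: Pruned Multi-Scale Estimator**
>
> **Inputs:** $\sigma_{\min}$, observations $\zeta_1,\dots,\zeta_N$, and optionally $k$.
>
> **Output:** An explicit Gaussian mixture $\hat Q$.
>
> 1. Let $\nu$ put mass $1/N$ on each observation in $B$. Call $v$ *occupied* if $\nu(I_v)>0$.
> 2. At each occupied node, find $w_v$ and $\hat\ell_v$ with $S_v(q_{w_v})\ge\ell_v-n^{-5}$ and $|\hat\ell_v-\ell_v|\le n^{-5}$. At all other nodes use $w_v\equiv\delta$ and $\hat\ell_v=0$.
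> 3. Compute $\hat\Gamma_v=\sum_{v'}p_{vv'}\hat\ell_{v'}-\hat\ell_v$. It is zero at unoccupied nodes.
> 4. Select a set $A$ by one of two rules.
>    - *Threshold rule:* take all nodes with $\hat\Gamma_v\ge\theta=C_*L^{2d+3}/N$, where $C_*$ is a sufficiently large constant.
>    - *Budget rule:* take the $4K$ nodes with the largest positive $\hat\Gamma_v$, or all nodes with positive $\hat\Gamma_v$ if there are fewer.
> 5. Let $T$ consist of $A$ and all its ancestors. Return (2), merging identical components.

## IV. Main Results: Convergence Rates

The first result plays the role that Parseval's identity plays for wavelet thresholding. Keeping gains as large as those of a sparse mixture is enough to match its likelihood, even if different nodes are kept.

**Proposition IV.1.** All gains are nonnegative. Moreover, every $Q\in\mathcal G_k$ determines a closed set $T_Q$ with $|T_Q|\le K$ and the following property. For every $\nu$, every closed $T$ whose frontier weights satisfy $\sum_v\rho_v\le n^2$, and every choice of the $w_v$, the mixture (2) satisfies
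$$\int\log\frac{Q}{\hat Q}\,d\nu\le\sum_{v\in T_Q}\Gamma_v-\sum_{v\in T}\Gamma_v+\sum_v\rho_v\big(\ell_v-S_v(q_{w_v})\big)+1-\nu(B)+O(n^{-4}).\tag{3}$$

**Theorem IV.2 (Online regret).** Algorithm 1 takes time $L^{O(d)}$ per observation. For every sequence in $B$, every $k\le N$ and every $Q\in\mathcal G_k$,
$$\sum_{t=1}^N\log\frac{Q(\zeta_t)}{\hat Q_t(\zeta_t)}\le\sum_{t=1}^N\log\frac{Q(\zeta_t)}{\eta_\varnothing^t}\le CkL^{4d+2}.$$
For i.i.d. observations in $B$, the Cesàro mean $\bar Q$ of the predictions therefore satisfies
$$\mathbb EF(\bar Q)\le F(Q)+CkL^{4d+2}/N.$$

**Theorem IV.3 (Automatic pruning).** Algorithm 2 takes time $NL^{O(d)}$ under either rule. Suppose the observations are i.i.d. and Assumption II.2 holds. With probability at least $1-1/N$, the threshold rule gives
$$F(\hat Q)+\frac{|\hat Q|}{N}\le\min_{k\le N}\Big\{\inf_{Q\in\mathcal G_k}F(Q)+\frac{CkL^{4d+4}}{N}\Big\}.$$

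In particular, if $P^*\in\mathcal G_k$, then $\mathrm{KL}(P^*\|\hat Q)=\tilde O(k/N)$ and $|\hat Q|=\tilde O(k)$, without knowledge of $k$. By Pinsker's inequality, total variation error $\eta$ requires only $\tilde O(k/\eta^2)$ samples and time. The order $k/N$ cannot be improved in general, since $k$ known and well-separated components already pose a $k$-category estimation problem (see [3] for that rate).

**Theorem IV.4 (Sparse maximum likelihood).** The budget rule returns $O(kL^{3d+2})$ components. For arbitrary points $\zeta_1,\dots,\zeta_N\in B$,
$$\sum_{t=1}^N\log\hat Q(\zeta_t)\ge\sup_{Q\in\mathcal G_k}\sum_{t=1}^N\log Q(\zeta_t)-\frac1N.$$
Under the sampling assumptions of Theorem IV.3, with probability at least $1-1/N$,
$$F(\hat Q)\le\inf_{Q\in\mathcal G_k}F(Q)+CkL^{4d+4}/N.$$

The same estimator adapts to targets that are not finite mixtures.

**Corollary IV.5 (Adaptive resolution).** Let $P^*$ have density $f\varphi_1$ with $1/\kappa\le f\le\kappa$. Suppose that the weak derivatives of $f$ of order $m$ have $L^\tau(\mathbb R^d)$ norm at most $\kappa$, where $1\le\tau<\infty$ and $m>d/\tau$. Divide the data by $3\sqrt{\log N}$, apply the threshold rule with $\sigma_{\min}=N^{-2}$, and rescale the output. For large $N$, with probability at least $1-1/N$,
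$$\mathrm{KL}(P^*\|\hat Q)\le N^{-2m/(2m+d)}(\log N)^{O(1)}.$$
Here the constants depend on $d,m,\tau,\kappa$, but the estimator does not use $m,\tau,\kappa$.

This is the classical minimax exponent. The range includes the spatially inhomogeneous classes $\tau<2$, where linear methods such as fixed-bandwidth kernel estimators are known to lose a power of $N$ in squared $L^2$ risk (see [13] for $d=1$).

## V. Conclusion and Future Work

In fixed dimension, a multi-scale Gaussian dictionary supports the three properties sought in [1]: local choice of resolution, automatic pruning, and a cost per sample that is polylogarithmic in the dictionary size. The estimators differ from the global update of [1] by solving many small mixture problems.

The results are theoretical, and we report no experiments. The logarithmic exponents are large and have not been optimized. The online estimator may store $NL^{O(d)}$ numbers. We do not know whether $O(k)$ components suffice at the same cost. The case of arbitrary covariances also remains open, because $k$ thin components can cross each other about $k^2$ times.

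## VI. Appendix

### Proof of Lemma II.3

**Step 1: Gaussian sums.** Our parameters give $e^{-R^2/4}\le\varepsilon/n$. Let $h=s/R$ and $t\ge s/2$. Poisson summation gives, uniformly in $y$,
$$\sum_{z\in h\mathbb Z^d}h^d\varphi_t(z-y)=1+O(\varepsilon/n),\tag{4}$$
because the Fourier term at $\xi\in\mathbb Z^d\setminus\{0\}$ has modulus $e^{-2\pi^2t^2\|\xi\|_2^2/h^2}\le e^{-R^2\|\xi\|_2^2}$.

Suppose also that $t\le s$. Since $\varphi_t(x)=2^{d/2}e^{-\|x\|_2^2/(4t^2)}\varphi_{\sqrt2t}(x)$, the terms with $\|z-y\|_\infty>Rs$ contribute $O(\varepsilon/n)$. The same bound holds for the corresponding integral.

For $a,b\ge s$, the product $\varphi_a(x-z)\varphi_b(z-y)$ equals $\varphi_{\sqrt{a^2+b^2}}(x-y)$ times a Gaussian density in $z$ of width at least $s/\sqrt2$. Hence (4) yields
$$\sum_{z\in h\mathbb Z^d}h^d\varphi_a(x-z)\varphi_b(z-y)=\varphi_{\sqrt{a^2+b^2}}(x-y)\,\big(1+O(\varepsilon/n)\big).\tag{5}$$

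**Step 2: Parts (a) and (b).** The identities in (a) hold because each $\Pi_j$ is a probability kernel. Step 1 gives $p_{vv'}\le(1+O(\varepsilon))\,2^dh_{j+1}^d\varphi_{b_j}(z_v-z_{v'})$. Summing over $v'$ by (4) gives the inequality in (a). Part (b) follows by induction from $Rs_j+2Rs_{j+1}=2Rs_j$.

**Step 3: Part (c).** By Step 1,
$$\sum_z\big|\Pi_j(z\mid y)-h_j^d\varphi_{b_j}(z-y)\big|=O(\varepsilon/n).$$
This handles level $J$. For $j<J$, put $\bar p_{vv'}=h_j^d\varphi_{b_j}(z_v-z_{v'})$ and write
$$\psi_v-g_v=\sum_{v'}p_{vv'}(\psi_{v'}-g_{v'})+\sum_{v'}(p_{vv'}-\bar p_{vv'})g_{v'}+\Big(\sum_{v'}\bar p_{vv'}g_{v'}-g_v\Big).$$
Sum the absolute values over $v$. The first term contributes at most the error at level $j+1$. The other two contribute $O(\varepsilon/n)$, by (4), (5) and $b_j^2+s_{j+1}^2=s_j^2$. The total error is $O(J\varepsilon/n)\le\varepsilon$.

The window has volume $(4R^2)^dh_j^d$, and $g_v$ has mass $O(h_j^d\varepsilon/n)$ outside it. These two facts give the estimate for $\int\psi_v$.

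**Step 4: Part (d).** Part (c) gives $|q_w-\bar q_w|\le n^d\varepsilon=n^{-13}$ and $\bar q_w\le2n^d$. Therefore $|\psi_vq_w-g_v\bar q_w|\le3n^{-13}$. Integrating separately over $I_v$ and its complement, as in Step 3, gives the $L^1$ bound. ∎

### Local structure of a sparse mixture

Fix $Q\in\mathcal G_k$. Say that component $i$ is *near* $v$ if the cube $\mu_i+[-R\sigma_i,R\sigma_i]^d$ meets $I_v$. A node $v$ of level $j$ is *rough* if some component near it has $\sigma_i<100dR^2s_j$. Let $T_Q$ be the set of rough nodes in $V$.

**Lemma VI.1.** The set $T_Q$ is closed and $|T_Q|\le K$. If $v$ is not rough, there is $w\in[\delta,n^d]^{U_v}$ with
$$\max_uw_u\le\tfrac32\min_uw_u,\qquad |q_w-(Q+\delta)|\le n^{-12}\ \text{ on }I_v.$$

*Proof.* No node of level $J$ is rough. A parent of a rough node is rough, since it has a larger window and a larger width. If component $i$ makes $v$ rough, then $\|z_v-\mu_i\|_\infty\le(100dR^4+2R^2)h_j$. This allows at most $(300dR^4)^d$ nodes per component and level.

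Now suppose that $v$ is not rough. For every node $u$ of the same level, put
$$w_u=\delta+\sum_{i\text{ near }v}\alpha_i\,\varphi_{\sigma_i'}(z_u-\mu_i),\qquad \sigma_i'^2=\sigma_i^2-s_j^2\ge\sigma_i^2/2\ge s_j^2.$$
Then $\delta\le w_u\le n^d$.

The centers of $U_v$ lie in the cube of side $8Rs_j$ around $z_v$. On this cube, each near component satisfies $\|z-\mu_i\|_\infty\le R\sigma_i+6Rs_j\le2R\sigma_i$. The gradient of $\log\varphi_{\sigma_i'}(z-\mu_i)$ therefore has $\ell_1$ norm at most $4dR/\sigma_i$. Its oscillation on the cube is at most $32dR^2s_j/\sigma_i\le0.32<\log\frac32$. This proves the ratio bound.

By (4) and (5), the full lattice sum $\sum_uw_ug_u$ differs by $O(n^{-14})$ from $\delta+\sum_{i\text{ near }v}\alpha_i\varphi_{\sigma_i}(\cdot-\mu_i)$. Replacing each $g_u$ by $\psi_u$ costs at most $n^{-13}$. After this replacement, only $u\in U_v$ contribute on $I_v$. The components that are not near $v$ contribute at most $n^de^{-R^2/2}$ to $Q$ on $I_v$. The errors sum to at most $n^{-12}$. ∎

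We will also use a telescoping identity. For a closed set $T$ and any numbers $X_v$, the definition of $\rho$ gives
$$\sum_v\rho_vX_v=\sum_{v\in V_0}X_v+\sum_{v\in T}\Big(\sum_{v'}p_{vv'}X_{v'}-X_v\Big).\tag{6}$$
Taking $X_v=\psi_v(x)$ and then $X_v=1$ yields
$$\sum_v\rho_v\psi_v=\psi_\varnothing,\qquad \sum_v\rho_v\le D+2^{d+1}|T|.\tag{7}$$

### Proof of Proposition IV.1

**Step 1: Gains are nonnegative.** Let $q_w\in\mathcal Q_v$, and extend $w$ by $\delta$ to the whole level. By (1), on $I_v$,
$$q_w=\sum_{u'}\Big(\sum_up_{uu'}w_u\Big)\psi_{u'}.$$
The new coefficients are averages of the old ones. Hence $q_w$ restricts to an element of $\mathcal Q_{v'}$ for every child $v'$. Equation (1) also gives $S_v=\sum_{v'}p_{vv'}S_{v'}$. If $q_v^*$ maximizes $S_v$, then
$$\Gamma_v=\sum_{v'}p_{vv'}\big(\ell_{v'}-S_{v'}(q_v^*)\big)\ge0.\tag{8}$$

**Step 2: The comparator.** Let $\rho^Q$ be the frontier weights of $T_Q$. Their sum is $O(K)\le n^2$. If $\rho_v^Q>0$, then $v$ is either not rough or outside $V$.

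In the first case, Lemma VI.1 gives $\ell_v\ge S_v(Q+\delta)-O(n^{-6})$, since both $q_w$ and $Q+\delta$ are at least $\delta$ on $I_v$. In the second case, $\psi_v$ vanishes on $B$, so $\ell_v=-\delta\int\psi_v\ge S_v(Q+\delta)$. By (6) and (7),
$$\sum_{v\in V_0}\ell_v+\sum_{v\in T_Q}\Gamma_v\ge\int\log(Q+\delta)\,d\nu-\int\psi_\varnothing(Q+\delta)-O(n^{-4})\ge\int\log Q\,d\nu-1-O(n^{-4}).\tag{9}$$

**Step 3: Gluing.** Put $\tilde q=\sum_v\rho_v\psi_vq_{w_v}$. On $B$, the weights $\rho_v\psi_v$ sum to one. Thus $\tilde q\ge\delta$ there, and Jensen's inequality gives
$$\int\log\tilde q\,d\nu-\int\tilde q\ge\sum_v\rho_vS_v(q_{w_v}).$$
By Lemma II.3(d), $\tilde Q\ge\tilde q-n^{-10}\ge(1-n^{-4})\tilde q$ on $B$. Also $Z:=\int\tilde Q\le\int\tilde q+2\delta$. Since $-\nu(B)\log Z\ge\nu(B)-Z$, we obtain
$$\int\log\hat Q\,d\nu\ge\sum_v\rho_vS_v(q_{w_v})+\nu(B)-O(n^{-4}).\tag{10}$$

**Conclusion.** By (6), $\sum_v\rho_v\ell_v=\sum_{V_0}\ell_v+\sum_T\Gamma_v$. Combining this with (9) and (10) gives (3). ∎

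### Proof of Theorem IV.2

**Setup.** Let $Q^+=Q+\delta$ and $Z_v=\int\psi_vQ^+$, including at the root. Then $Z_v=\sum_{v'}p_{vv'}Z_{v'}$ at every node with children. Define
$$r_v=\sum_{t:\,\psi_v^t>0}\psi_v^t\log\frac{\psi_v^t\,Q^+(\zeta_t)}{Z_v\,\eta_v^t}.$$
We have $\psi_\varnothing^t=1$ and $Z_\varnothing\le1+\delta(10R)^d$. The regret is therefore at most $r_\varnothing+1$.

**Step 1: The three local updates.** Fix $v$ and consider its active rounds.

For the odds update, concavity gives $(ax+(1-a)y)^\psi\ge ax^\psi+(1-a)y^\psi$ when $\psi\in[0,1]$. The product of the right-hand sides over rounds telescopes to $\frac12\prod_t(x_v^t)^{\psi_v^t}+\frac12\prod_t(y_v^t)^{\psi_v^t}$. Thus, in bounding $r_v$ from above, we may replace all $\eta_v^t$ by $x_v^t$, or all by $y_v^t$, at a cost of $\log2$. At level $J$ and at the root, the relevant replacement is an identity.

For the counts, let $b_{v'}^t=p_{vv'}\psi_{v'}^t\le1$, $c_{v'}=\sum_tb_{v'}^t$ and $c=\sum_{v'}c_{v'}\le N$. Comparing sums with integrals gives
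$$\sum_{t,v'}b_{v'}^t\log\pi_{vv'}^t\ge\sum_{v'}\int_0^{c_{v'}}\log y\,dy-\int_0^c\log(D+y)\,dy=\sum_{v'}c_{v'}\log\frac{c_{v'}}c-\int_0^c\log\Big(1+\frac Dy\Big)dy.$$
The last integral is at most $D+D\log(1+N)$. Hence every probability vector $\pi^*$ on the children satisfies
$$\sum_{t,v'}b_{v'}^t\log\frac{\pi_{v'}^*}{\pi_{vv'}^t}\le O(DL).\tag{11}$$

For the local model we use [17, Theorem 2]. In dimension $D$, for $1$-exp-concave losses with gradient norm at most $G$ on a convex set of diameter $W$, Online Newton Step has regret $O((1+GW)D\log(2N))$. Our losses are $1$-exp-concave because $\psi_v^t\le1$. They have $G\le2$ and $W\le\frac32\sqrt D$. The regret is therefore $O(D^{3/2}L)$.

Let $r=CD^{3/2}L$, with $C$ large enough to cover the sum of these three bounds plus one.

**Step 2: Refining a node.** Jensen's inequality with weights $b_{v'}^t/\psi_v^t$ gives
$$\psi_v^t\log\frac{\psi_v^t}{y_v^t}\le\sum_{v'\text{ active}}b_{v'}^t\log\frac{b_{v'}^t}{\pi_{vv'}^t\,\eta_{v'}^t}.$$
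Add $\psi_v^t\log(Q^+(\zeta_t)/Z_v)$ to both sides and sum over $t$. With $\pi_{v'}^*=p_{vv'}Z_{v'}/Z_v$, the right-hand side becomes $\sum_{v'}p_{vv'}r_{v'}$ plus the left-hand side of (11). Thus, at the root and at every level below $J$,
$$r_v\le\sum_{v'}p_{vv'}r_{v'}+r.\tag{12}$$

**Step 3: Stopping at a node.** Suppose that $v$ is not rough, and take $w$ from Lemma VI.1. Lemma II.3 gives $\int G_{v,\mathbf 1}=1+O(1/n)$. Together with the ratio bound on $w$, this shows that $\bar w=w/\int G_{v,w}$ belongs to $\mathcal W_v$. At any point where $\psi_v>0$,
$$\psi_v\log\frac{\psi_vQ^+}{Z_vG_{v,\bar w}}=\psi_v\log\frac{\psi_v}{g_v}+\psi_v\log\frac{Q^+}{\bar q_w}+\psi_v\log\frac{\int g_v\bar q_w}{Z_v}.$$
The last two terms are $O(n^{-6})$ by Lemmas II.3 and VI.1, because $Q^+\ge\delta$ and $Z_v\ge\delta h_j^d/2$.

If $\psi_v\le2g_v$, the first term is at most $\psi_v|\psi_v-g_v|/g_v\le2\varepsilon$. Otherwise $\psi_v\le2\varepsilon$, and $\log(1/g_v)=O(R^2)$ on $I_v$, so the first term is at most $O(R^2\varepsilon)$.

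The displayed quantity therefore sums to at most $1$ over the $N$ rounds. By Step 1, $r_v\le r$. Nodes outside $V$ are never active and have $r_v=0$.

**Step 4: Summing over nodes.** Apply (6) to $T_Q$ with $X_v=r_v$. By (12) and Step 3,
$$r_\varnothing\le r+\sum_{v\in V_0}r_v\le r\Big(1+|T_Q|+\sum_v\rho_v^Q\Big)=O(rK)\le O(kL^{4d+2}).$$
For i.i.d. data, take expectations and use the convexity of $F$ to obtain the bound for $\bar Q$.

**Step 5: Running time.** At most $(J+1)D+1$ nodes are active in a round. They are located by rounding and stored in a balanced search tree. The only non-explicit operation is the projection in Online Newton Step, a convex quadratic program in at most $D$ variables.

The ellipsoid method returns a feasible point within $n^{-C'}$ of this projection in time $\mathrm{poly}(D,L)$, for any constant $C'$. The analysis in [17] uses only that projection does not increase the distance to the comparator in the current matrix norm. That matrix has norm $\mathrm{poly}(n)$, so for large $C'$ the approximation adds $O(1)$ to each local regret. ∎

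### Proof of Theorems IV.3 and IV.4

**Step 1: Time and size.** Each observation lies in at most $(J+1)D$ windows. A local problem maximizes a concave function, with values bounded by $\mathrm{poly}(n)$, over a cube of dimension at most $D$. By Lemma II.3(d), we may replace $\int\psi_vq_w$ by the explicit Gaussian integral $\int g_v\bar q_w$, with error at most $n^{-12}$.

The ellipsoid method reaches the required accuracy in $O(D^2L)$ iterations [18, Theorem 2.4]. Each iteration costs $\mathrm{poly}(D)$ per observation in the window. At unoccupied nodes, $w_v\equiv\delta$ is optimal and $|\ell_v|\le n^{-5}$. The accuracy conditions in Algorithm 2 therefore hold at all nodes.

A node has at most $D$ ancestors per level, since their windows contain its center. Every level-$j$ component in (2) comes from $V_0$ or has its center within $8Rs_j$, in the maximum norm, of the center of some node in $A$. These component centers lie in $\frac12h_j\mathbb Z^d$. Together with (7), this gives
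$$|T|+\sum_v\rho_v+|\hat Q|=O\big((1+|A|)L^{d+1}\big).\tag{13}$$
All nodes of $A$ are occupied, so $|A|\le N(J+1)D$. Hence $\sum_v\rho_v\le n^2$, and the total time is $NL^{O(d)}$. Under the budget rule, (13) gives $|\hat Q|=O(kL^{3d+2})$.

**Step 2: The likelihood bound.** Let $\nu$ be the empirical measure, so that $\hat\Gamma_v=\Gamma_v+O(n^{-5})$. The budget rule ensures $\sum_A\hat\Gamma_v\ge\sum_{T_Q}\hat\Gamma_v$. Since gains are nonnegative and $A\subset T$,
$$\sum_T\Gamma_v\ge\sum_A\Gamma_v\ge\sum_{T_Q}\Gamma_v-O(n^{-3}).$$
If all points lie in $B$, the right-hand side of (3) is at most $O(n^{-3})\le N^{-2}$. Multiplying by $N$ proves the deterministic part of Theorem IV.4.

**Step 3: Local concentration.** From now on, $S_v,\ell_v,\Gamma_v,q_v^*$ refer to the restriction of $P^*$ to $B$, and $\hat S_v$ is the empirical score. Put $e_v(q)=\ell_v-S_v(q)$.

The class $\mathcal Q_v$ is convex. First-order optimality at $q_v^*$ gives
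$$\int\psi_v(q-q_v^*)\,dx\ge\int_B\psi_v\,(q/q_v^*-1)\,dP^*.$$
With $Y=\log(q/q_v^*)$, it follows that
$$e_v(q)\ge\int_B\psi_v\,(e^Y-1-Y)\,dP^*.$$
On $I_v$ we have $|Y|\le(d+6)L$, and $e^y-1-y\ge y^2/(2+|y|)$ for all real $y$. The variable $\mathbf 1_B\psi_vY$ is thus bounded by $O(L)$ and has second moment at most $O(L)\,e_v(q)$. By Bernstein's inequality, its sample mean is within $\frac12e_v(q)+O(Lx/N)$ of its expectation, except with probability $2e^{-x}$.

Take a grid of mesh $n^{-8}$ in the coefficient cube. Its log-cardinality is $O(L^{d+1})$, and rounding to it changes either score by $O(n^{-2})$. Apply a union bound over the grid and over $v\in V$. With probability at least $1-1/N$, for all $v$ and all $q\in\mathcal Q_v$,
$$\big|\hat S_v(q_v^*)-\hat S_v(q)-e_v(q)\big|\le\tfrac12e_v(q)+\lambda,\qquad \lambda=\frac{CL^{d+2}}N.\tag{14}$$
Outside $V$ the two scores coincide, so (14) holds there as well. We work on this event, which does not depend on $Q$.

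**Step 4: Accuracy of the gains.** By (14), $0\le\max\hat S_v-\hat S_v(q_v^*)\le\lambda$. Consequently,
$$\hat\ell_v=\hat S_v(q_v^*)+O(\lambda),\qquad e_v(q_{w_v})\le2(\lambda+n^{-5})=O(\lambda).$$
Using $\hat S_v=\sum_{v'}p_{vv'}\hat S_{v'}$ and Lemma II.3(a),
$$\hat\Gamma_v=\sum_{v'}p_{vv'}\big(\hat S_{v'}(q_{v'}^*)-\hat S_{v'}(q_v^*)\big)+O(\lambda).$$
Applying (14) at each child and comparing with (8) gives
$$\tfrac12\Gamma_v-O(\lambda)\le\hat\Gamma_v\le\tfrac32\Gamma_v+O(\lambda).\tag{15}$$

**Step 5: The risk.** We have $Q\le n^d$, $\tilde Q\ge\delta\varphi_1$ and $\int\tilde Q\le\mathrm{poly}(n)$. Hence $\log(Q/\hat Q)(x)\le O(L+\|x\|_2^2)$. By Assumption II.2, the complement of $B$ contributes at most $O(L/N)$ to $F(\hat Q)-F(Q)$, and $1-P^*(B)\le1/N$. Equations (3) and (13), with $\sum_T\Gamma_v\ge\sum_A\Gamma_v$, now give
$$F(\hat Q)-F(Q)+\frac{|\hat Q|}N\le\sum_{T_Q\setminus A}\Gamma_v-\sum_{A\setminus T_Q}\Gamma_v+C(1+|A|)L^{d+1}\lambda.\tag{16}$$

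**Step 6: The threshold rule.** Choose $C_*$ large. Then (15) gives $\Gamma_v\ge\theta/2$ on $A$ and $\Gamma_v\le3\theta$ outside $A$. Moreover, the last term of (16) is at most $(1+|A|)\theta/2$. The right-hand side of (16) is therefore at most
$$3K\theta-\tfrac12(|A|-K)\theta+\tfrac12(1+|A|)\theta\le4K\theta=O(kL^{4d+4}/N).$$
This holds for every $k\le N$ and $Q\in\mathcal G_k$, which proves Theorem IV.3.

**Step 7: The budget rule.** If $|A|<4K$, every node outside $A$ has $\hat\Gamma_v\le0$, and hence $\Gamma_v=O(\lambda)$.

Otherwise let $\theta'=\min_A\hat\Gamma_v>0$. By (15), each of the at most $K$ nodes in $T_Q\setminus A$ has gain at most $2\theta'+O(\lambda)$. Each of the at least $3K$ nodes in $A\setminus T_Q$ has gain at least $\frac23\theta'-O(\lambda)$.

In both cases the difference of the two sums in (16) is at most $O(K\lambda)$. The last term is $O(KL^{d+1}\lambda)=O(kL^{4d+4}/N)$. This completes the proof of Theorem IV.4. ∎

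### Proof of Corollary IV.5

**Setup.** Write $\lesssim$ for inequality up to powers of $\log N$ and constants depending on $d,m,\tau,\kappa$. After rescaling by $b=3\sqrt{\log N}$, the density has the form $f\varphi_{1/b}$, with the same bounds on $f$ and with $\|\nabla^mf\|_\tau\lesssim1$. Assumption II.2 holds for large $N$.

Put $k_N=N^{d/(2m+d)}$. By Theorem IV.3, it suffices to construct a mixture $Q$ with widths at least $N^{-2}$, with $|Q|\lesssim k_N$, and with $\mathrm{KL}(P^*\|Q)\lesssim k_N/N$. We use the lattices of Section II with width floor $1/N$, and adaptive subdivision in the manner of Birman and Solomyak [19].

**Step 1: Choosing nodes.** For $v\in V$ of level $j$, let $I_v'$ be the cube of side $8Rs_j$ centered at $z_v$. Since $m>d/\tau$, the Sobolev embedding and the Bramble–Hilbert lemma give a polynomial $t_v$ of degree below $m$ with
$$\omega_v:=\|f-t_v\|_{L^\infty(I_v')}\lesssim s_j^{m-d/\tau}\|\nabla^mf\|_{L^\tau(I_v')}.$$
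Select $v$ if $\omega_v>1/(2\kappa)$ or $h_j^d\omega_v^2>1/N$.

The first condition forces $2^j\lesssim1$, so it selects $\lesssim1$ nodes. The cubes of one level overlap $O(D)$ times, so $\sum_v\omega_v^\tau\lesssim s_j^{m\tau-d}$ at level $j$. The second condition therefore selects
$$\lesssim s_j^{-d}\min\big\{1,(Ns_j^{2m+d})^{\tau/2}\big\}\le k_N$$
nodes of that level. No node of level $J$ is selected when $N$ is large. Let $T$ consist of the selected nodes and their ancestors. The count in (13) shows that $|T|$, $\sum_v\rho_v$ and the size of the glued mixture are all $\lesssim k_N$.

**Step 2: Positive local fits.** For $v\in V\setminus T$, let $\tilde t_v=\exp(-s_j^2\nabla^2/2)\,t_v$, where $\nabla^2$ is the Laplacian. This polynomial satisfies $\tilde t_v*\varphi_{s_j}=t_v$.

On $I_v'$ we have $1/(2\kappa)\le t_v\le2\kappa$. Equivalence of norms on polynomials then gives $s_j^{|\gamma|}|\partial^\gamma t_v|=O(R^{-|\gamma|})$ there. Hence $1/(4\kappa)\le\tilde t_v\le3\kappa$ on $I_v'$ for large $N$.

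Set $(w_v)_u=\tilde t_v(z_u)$ for $u\in U_v$. The Poisson summation and tail bounds in the proof of Lemma II.3 apply with this polynomial factor, at the cost of a fixed power of $R$. Together with Lemma II.3(d), they give $q_{w_v}=t_v+O(1/N)$ on $I_v$. Outside $V$, take $w_v\equiv\delta$.

**Step 3: Gluing.** Let $\tilde Q$ be as in (2). Then $\delta\varphi_1\le\tilde Q\le4\kappa$ everywhere and $\tilde Q\ge1/(5\kappa)$ on $B$. Jensen's inequality and Lemma II.3 give
$$\int_B(f-\tilde Q)^2\lesssim\sum_{v\in V}\rho_v\big(h_j^d\omega_v^2+N^{-2}\big)\lesssim k_N/N.$$
Let $Q$ be $\varphi_{1/b}\tilde Q$, normalized. It is a mixture of $\lesssim k_N$ spherical Gaussians, each of width at least $N^{-2}$. Using $\log Z\le Z-1$ for the normalizer,
$$\mathrm{KL}(P^*\|Q)\le\int\varphi_{1/b}\Big(f\log\frac f{\tilde Q}-f+\tilde Q\Big).$$
On $B$, the bracket is at most $(f-\tilde Q)^2/\tilde Q$ and $\varphi_{1/b}\lesssim1$. Outside $B$, the bracket is $O(\log N+\|x\|_2^2)$, so that region contributes $\lesssim1/N$. Hence $\mathrm{KL}(P^*\|Q)\lesssim k_N/N$. ∎
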